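# A short proof of Guigues' bound for adaptive mean and covariance matrix estimation. Consequences in stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Summary:** Guigues (2008) showed that a slowly varying mean and covariance matrix can be estimated on a data-driven interval almost as accurately as on the ideal interval of homogeneity, under a fourth moment condition. We give a short, self-contained proof for the same algorithm, with the same error constants and a smaller bound on the failure probability. It rests on a Lipschitz inequality for covariance matrices and on one exponential moment. The accuracy bounds for the associated optimization problems follow.

*AMS subject classification:* Primary: 62G05; Secondary: 60E15, 90C15

*Key words and phrases:* Adaptive estimation, local time homogeneity, truncation, stochastic optimization

## 1 Introduction

Let $r_1,\dots,r_N$ be independent random vectors in $\mathbb R^n$, $n\ge2$, with

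$$\mathbb E r_t=\rho_t,\qquad \mathbb E(r_t-\rho_t)(r_t-\rho_t)^\top=Q_t. \tag{1.1}$$

Let $\theta$ be the vector listing the entries of the next mean $\rho_{N+1}$ and of the next covariance matrix $Q_{N+1}$. This unknown parameter enters the problem

$$\mathcal P(\theta):\qquad \min_{x\in X} f_0(x,\theta), \tag{1.2}$$

where $X$ is a compact set in a Euclidean space. We write $\tilde{\mathcal P}(\theta)$ for the instance $f_0(x,\theta)=\kappa\sqrt{x^\top Q_{N+1}x}-\rho_{N+1}^\top x$, $\kappa>0$, which arises in portfolio selection.

Extending the method of [MS04], Guigues [Gui08] estimates $\theta$ from truncated data on an interval chosen by successive tests. His main result, Theorem 3.5, bounds the estimation error in terms of the length of the ideal interval. His Theorems 4.4 and 4.5 carry this bound over to (1.2). The proof uses six lemmas, which supply a Nemirovski-type inequality through the smoothness of an $\ell_q$ norm, separate Bernstein bounds for the mean and the covariance matrix, and corrections for centering and drift.

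We know of no other proof of this theorem. Later work on window selection studies other procedures, either assuming the concentration bounds [MU23] or treating bounded scalar data [HHW24]. Robust covariance estimators for identically distributed data are analyzed in [ABFL18, KMRSZ19].

Our proof follows a single random variable $Z$, the largest fluctuation of an empirical moment of degree one or two. The covariance matrix is quadratic in the first moments, yet its fluctuation is at most $4Z$ however large $Z$ is. One exponential moment of $Z$ therefore gives every tail bound and every expectation bound that is needed. No concentration theorem and no lemma of [Gui08] is invoked.

Several ingredients are borrowed. The final comparison of intervals is Lepski's argument [Lep90], used as in [MS04, Gui08]. The exponential moment calculation and its combination with Jensen's inequality are classical [BLM13, Chapter 2]. That truncation and exponential moments can replace norm smoothness in Nemirovski's inequality is shown in [DGVW10]. Empirical and time-averaged laws are compared over a class of functions in [MU23], and local Lipschitz bounds for the covariance map are standard (see for instance [CXZ24]). Our contribution is the reduction to $Z$ and the shorter argument it allows.

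Section 2 relates optimization accuracy to estimation error. Section 3 describes the algorithm and states the main theorem, and Section 4 applies it to (1.2). All proofs are collected in the appendix. For vectors and matrices alike, $\|\cdot\|_\infty$ denotes the largest absolute value of an entry.

## 2 How estimation errors affect the approximate problem

### 2.1 Measure of accuracy

Let $\hat\theta$ be formed from a vector $\hat\rho$ and a positive semidefinite matrix $\hat Q$. If $\hat x$ solves $\mathcal P(\hat\theta)$ and $x^*$ solves $\mathcal P(\theta)$, we set

$$\epsilon(\mathcal P(\hat\theta))=f_0(\hat x,\theta)-f_0(x^*,\theta),$$

and likewise for $\tilde{\mathcal P}$. We also put $w=\max_{x\in X}\|x\|_1$ and $\beta=\inf_{x\ne0}x^\top Q_{N+1}x/\|x\|_1^2$.

### 2.2 A deterministic bound

The following condition concerns only the general problem $\mathcal P$.

**Assumption 2.1** *There are $C_0>0$ and $\alpha_0,p_0\in(0,2]$ such that $|f_0(x,\theta')-f_0(x,\theta'')|\le C_0\|\theta'-\theta''\|_\infty^{\alpha_0}\|x\|_1^{p_0}$ for all $x\in X$ and all $\theta',\theta''$.*

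The next proposition gathers the deterministic estimates of [Gui08].

**Proposition 2.2** *Let $\sigma>0$, $0<A\le B$ and $0<u\le1$. Suppose that $\|\hat\rho-\rho_{N+1}\|_\infty\le A\sigma u$ and $\|\hat Q-Q_{N+1}\|_\infty\le B\sigma^2u$. Then*

$$\epsilon(\mathcal P(\hat\theta))\le 2C_0\big(B\max(\sigma,\sigma^2)\,u\big)^{\alpha_0}w^{p_0}\quad\text{under Assumption 2.1}, \tag{2.1}$$

$$\epsilon(\tilde{\mathcal P}(\hat\theta))\le 2\big(A+\kappa\sqrt B\big)\,\sigma\sqrt u\;w, \tag{2.2}$$

$$\epsilon(\tilde{\mathcal P}(\hat\theta))\le 2\Big(A+\frac{\kappa B\sigma}{\sqrt\beta}\Big)\sigma u\,w\quad\text{if }\beta>0. \tag{2.3}$$

## 3 Adaptive estimation of the mean and the covariance matrix

### 3.1 The estimators

The following assumption is in force throughout.

**Assumption 3.1** *The number $\sigma>0$ satisfies $\max_{1\le t\le N}\mathbb E\|r_t\|_\infty^4\le\sigma^4$.*

Fix $\lambda>0$ and set

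$$f(m)=\sqrt{\frac{\ln(n(n+1))+\lambda\ln m}{m}},\qquad h(m)=\sqrt{\frac{\ln n}{m}}\le f(m).$$

Given a nonempty interval $J\subseteq\{1,\dots,N\}$, let $\alpha_t^J$ be obtained by projecting each component of $r_t$ onto $[-K,K]$, where $K=\sigma/\sqrt{f(|J|)}$. The estimators on $J$ are

$$\hat\rho_J=\frac1{|J|}\sum_{t\in J}\alpha_t^J,\qquad \hat Q_J=\frac1{|J|}\sum_{t\in J}(\alpha_t^J-\hat\rho_J)(\alpha_t^J-\hat\rho_J)^\top. \tag{3.1}$$

Their entries form the vector $\hat\theta_J$.

### 3.2 Hypotheses of slow variation

The drift and the random fluctuation on $J$ are measured by

$$\Delta_J^\rho=\Big(\frac1{|J|}\sum_{t\in J}\|\rho_t-\rho_{N+1}\|_\infty^2\Big)^{1/2},\qquad V_J^\rho=\mathbb E\|\hat\rho_J-\mathbb E\hat\rho_J\|_\infty,$$

and by $\Delta_J^Q$ and $V_J^Q$, defined in the same way with $Q$ in place of $\rho$. For a fixed $D\ge0$, consider the condition

$$\Delta_J^\rho\le DV_J^\rho,\qquad \Delta_J^Q\le DV_J^Q. \tag{3.2}$$

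Let $\mathcal I$ be a family of candidate intervals, all ending at $N$. Each $I\in\mathcal I$ has a family $\mathcal I(I)$ of testing subintervals, and $\mathcal I_+(I)=\mathcal I(I)\cup\{I\}$. The smallest length among all these intervals is denoted by $m_0$.

A candidate $I$ is *homogeneous* if (3.2) holds for every $J\in\mathcal I_+(I)$. As in [Gui08], the shortest candidate is assumed to be homogeneous. The *ideal interval* $\mathbb I$ is the longest homogeneous candidate.

### 3.3 The adaptive procedure

#### 3.3.1 Description

Put

$$g_\rho(m)=\sigma\big(a_1f(m)+a_2Dh(m)\big),\qquad g_Q(m)=\sigma^2(b_1+b_2D)f(m),$$

with the constants of [Gui08]:

$$a_1=\tfrac73+\sqrt2\approx3.747,\qquad a_2=4\sqrt{\tfrac2{\ln2}}\approx6.79,\qquad b_1=\tfrac{160}9+\tfrac{26}3\sqrt2\approx30.03,$$

$$b_2=2+\tfrac{64}{\ln2}+\tfrac{16(2+\sqrt2)}{\sqrt{\ln2}}+8\sqrt{\tfrac2{\ln2}}\approx173.5.$$

Let $c_\rho=a_1+a_2D$ and $c_Q=b_1+b_2D$. Apart from $c_\rho\le c_Q$, we use only that

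$$a_1\ge1+e,\qquad a_2\ge5,\qquad b_1\ge4(1+e),\qquad b_2\ge45. \tag{3.3}$$

A candidate $I$ is *accepted* if, for all $J\in\mathcal I(I)$,

$$\|\hat\rho_I-\hat\rho_J\|_\infty\le g_\rho(|I|)+g_\rho(|J|),\qquad \|\hat Q_I-\hat Q_J\|_\infty\le g_Q(|I|)+g_Q(|J|). \tag{3.4}$$

This is exactly rule (3.8) of [Gui08]. The candidates are examined by increasing length until one is rejected or none remains. The output $\hat I$ is the last one accepted, or the shortest candidate if none was accepted.

#### 3.3.2 The testing subintervals

**Assumption 3.2** *If $I\in\mathcal I$ strictly contains $\mathbb I$, then $\mathbb I\in\mathcal I(I)$.*

This holds whenever each candidate is tested against the shorter candidates, as in both grid schemes of Mercurio and Spokoiny recalled in [Gui08, Section 3.3.2]. The assumption is not displayed in [Gui08, Theorem 3.5], but the proof there uses it when (3.4) is applied to the pair $(\hat I,\mathbb I)$. Remark A.3 shows that the theorem is false without it.

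#### 3.3.3 Error bounds

We first treat a deterministic interval.

**Proposition 3.3** *Let $I$ be an interval satisfying (3.2), and let $J\subseteq I$ be any nonempty subinterval. If $f(|I|)\le1$ and $f(|J|)\le1$, then with probability at least $1-|J|^{-2\lambda}$,*

$$\|\hat\rho_J-\rho_{N+1}\|_\infty<g_\rho(|J|),\qquad \|\hat Q_J-Q_{N+1}\|_\infty<g_Q(|J|). \tag{3.5}$$

The case $I=J=\mathbb I$ gives Theorem 3.4 of [Gui08], and the triangle inequality gives Theorem 3.2 of that paper. We now state the main theorem.

**Theorem 3.4** *Let Assumptions 3.1 and 3.2 hold, and let $\ln(n(n+1))+\lambda\ln m_0\le m_0$. Let $\mathcal J$ be the union of the families $\mathcal I_+(I)$ over all candidates $I\subseteq\mathbb I$. Then, with probability at least $1-\sum_{J\in\mathcal J}|J|^{-2\lambda}$,*

$$\|\hat\rho_{\hat I}-\rho_{N+1}\|_\infty<3c_\rho\,\sigma f(|\mathbb I|),\qquad \|\hat Q_{\hat I}-Q_{N+1}\|_\infty<3c_Q\,\sigma^2f(|\mathbb I|). \tag{3.6}$$

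*In particular, with $k(D)=3(b_1+b_2D)$,*

$$\mathbb P\Big(\|\hat\theta_{\hat I}-\theta\|_\infty\ge k(D)\max(\sigma,\sigma^2)f(|\mathbb I|)\Big)\le\sum_{J\in\mathcal J}\frac1{|J|^{2\lambda}}\le\sum_{\substack{I\in\mathcal I\\ I\subseteq\mathbb I}}\ \sum_{J\in\mathcal I_+(I)}\frac3{|J|^\lambda}. \tag{3.7}$$

The inequality between the two ends of (3.7) is Theorem 3.5 of [Gui08], with the same $k(D)$.

## 4 Accuracy of the resulting decisions

### 4.1 Constant parameters

**Theorem 4.1** *Let Assumption 3.1 hold, let $\rho_t$ and $Q_t$ be constant for $t\le N+1$, and let $f(N)\le1$. Take $\hat\theta=\hat\theta_{\{1,\dots,N\}}$. With probability at least $1-N^{-2\lambda}$, the bounds (2.1)–(2.3) hold with $A=a_1$, $B=b_1$ and $u=f(N)$.*

This contains Theorems 4.2 and 4.3 of [Gui08].

### 4.2 Parameters that vary slowly

**Theorem 4.2** *Under the hypotheses of Theorem 3.4, take $\hat\theta=\hat\theta_{\hat I}$. With probability at least $1-\sum_{J\in\mathcal J}|J|^{-2\lambda}$, the bounds (2.1)–(2.3) hold with $A=3c_\rho$, $B=3c_Q$ and $u=f(|\mathbb I|)$.*

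This contains Theorems 4.4 and 4.5 of [Gui08].

## 5 Concluding remarks

Besides being shorter, the proof yields three small improvements. Each interval contributes $|J|^{-2\lambda}$ to the failure probability instead of $3|J|^{-\lambda}$. Condition (3.2) is used only on $\mathbb I$ itself. Finally, by (3.3), the algorithm may be run with $(a_1,a_2,b_1,b_2)=(1+e,5,15,45)$, which lowers $k(D)$ from about $90+521D$ to $45+135D$.

The reduced testing schemes of [Gui08, Theorem 3.6] do not satisfy Assumption 3.2 in general, and we claim no bound for them.

## A Appendix

Let $\Phi$ be the set of the $n(n+3)/2$ monomials $x_i$ and $x_ix_j$ ($i\le j$) on $\mathbb R^n$. For probability measures with finite second moments, write $\mu(\phi)=\int\phi\,d\mu$, let $C(\mu)$ be the covariance matrix of $\mu$, and define the pseudometric

$$d(\mu,\nu)=\max_{\phi\in\Phi}|\mu(\phi)-\nu(\phi)|.$$

The means of $\mu$ and $\nu$ differ by at most $d(\mu,\nu)$ in each component. The first lemma is the analogue for covariances. It restricts only one of the two measures, so the other may be random.

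**Lemma A.1** *If $\nu(x_i^2)\le1$ for all $i$, then $\|C(\mu)-C(\nu)\|_\infty\le4\,d(\mu,\nu)$ for every $\mu$.*

**Proof:** Let $d=d(\mu,\nu)$. Suppose first that $d\le1$. The components of the means of $\nu$ and $\mu$ are bounded in absolute value by $1$ and $2$ respectively, so

$$|\mu(x_i)\mu(x_j)-\nu(x_i)\nu(x_j)|\le d\,|\mu(x_j)|+|\nu(x_i)|\,d\le3d.$$

Adding $|\mu(x_ix_j)-\nu(x_ix_j)|\le d$ gives the claim.

Suppose now that $d>1$. By the Cauchy–Schwarz inequality, $\|C(\mu)\|_\infty\le\max_i\mu(x_i^2)\le1+d$ and $\|C(\nu)\|_\infty\le1$. The difference is thus at most $2+d\le4d$. □

Take $\sigma=1$. To an interval $J$ we attach three measures:

- $\mu_J$, the average of the laws of the $r_t$, $t\in J$;
- $\nu_J$, the average of the laws of the $\alpha_t^J$, $t\in J$;
- $\hat\nu_J$, the empirical measure of the $\alpha_t^J$, $t\in J$.

The mean and covariance matrix of $\hat\nu_J$ are $\hat\rho_J$ and $\hat Q_J$. By Assumption 3.1, both $\mu_J$ and $\nu_J$ can play the role of $\nu$ in Lemma A.1.

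**Lemma A.2** *Let $\sigma=1$, $m=|J|$, $f=f(m)\le1$, $h=h(m)$ and $Z_J=d(\hat\nu_J,\nu_J)$. Then*

$$d(\nu_J,\mu_J)\le f,\qquad \mathbb EZ_J\le5h,\qquad \mathbb P(Z_J\ge ef)\le m^{-2\lambda}.$$

**Proof:** The truncation level is $K=f^{-1/2}\ge1$. Fix $\phi\in\Phi$, and put $Y_t=\phi(\alpha_t^J)$ and $R_t=\|r_t\|_\infty$. The number $Y_t$ lies between $0$ and $\phi(r_t)$, and equals $\phi(r_t)$ when $R_t\le K$. Hence

$$|\phi(r_t)-Y_t|\le R_t^2\,\mathbf 1(R_t>K)\le fR_t^4.$$

Taking expectations and averaging over $t$ proves the first claim.

Next, $|Y_t|\le K^2=1/f$ and $\mathbb EY_t^2\le\max(\mathbb ER_t^2,\mathbb ER_t^4)\le1$. The exponential series gives $e^y\le1+y+(e-2)y^2$ for $|y|\le1$. So for $|s|\le f$,

$$\mathbb Ee^{sY_t}\le1+s\,\mathbb EY_t+(e-2)s^2\le\exp\big(s\,\mathbb EY_t+(e-2)s^2\big).$$

By independence, $\mathbb E\exp\big(sm(\hat\nu_J(\phi)-\nu_J(\phi))\big)\le e^{(e-2)ms^2}$. Summing over $\phi\in\Phi$ and over the two signs of $s$, we obtain

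$$\mathbb Ee^{smZ_J}\le n(n+3)\,e^{(e-2)ms^2},\qquad 0<s\le f. \tag{A.1}$$

Take $s=h$. Since $n(n+3)\le n^4$ and $\ln n=mh^2$, Jensen's inequality gives $hm\,\mathbb EZ_J\le4mh^2+(e-2)mh^2\le5mh^2$. This is the second claim.

Take $s=f$. Markov's inequality gives

$$\mathbb P(Z_J\ge ef)\le n(n+3)\,e^{-2mf^2}=\frac{n(n+3)}{n^2(n+1)^2}\,m^{-2\lambda}\le m^{-2\lambda}.\qquad\square$$

**Proof of Proposition 3.3:** Dividing the process by $\sigma$ divides all quantities attached to $\rho$ by $\sigma$, and all those attached to $Q$ by $\sigma^2$. We may therefore take $\sigma=1$. Write $f=f(|J|)$ and $h=h(|J|)$.

We first bound the drift. Lemmas A.1 and A.2, applied on $I$, give

$$V_I^\rho\le\mathbb EZ_I\le5h(|I|),\qquad V_I^Q\le2\,\mathbb E\|\hat Q_I-C(\nu_I)\|_\infty\le8\,\mathbb EZ_I\le40h(|I|).$$

Since $J\subseteq I$, we have $|J|(\Delta_J^\rho)^2\le|I|(\Delta_I^\rho)^2$, and likewise for $Q$. As $I$ satisfies (3.2) and $\sqrt{|I|/|J|}\,h(|I|)=h$, it follows that

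$$\Delta_J^\rho\le5Dh,\qquad \Delta_J^Q\le40Dh. \tag{A.2}$$

Let $\tau$ be uniform on $J$ and independent of the data. Then $\mu_J$ is the law of $r_\tau$, so its mean is $\mathbb E\rho_\tau$ and $C(\mu_J)=\mathbb EQ_\tau+\operatorname{Cov}(\rho_\tau)$. The standard deviation of each component of $\rho_\tau$ is at most $\Delta_J^\rho$. It is also at most $1$, because $\|\rho_t\|_\infty\le1$ on $J$. By the Cauchy–Schwarz inequality, $\|\operatorname{Cov}(\rho_\tau)\|_\infty\le\Delta_J^\rho$ and

$$\|\mathbb E\rho_\tau-\rho_{N+1}\|_\infty\le\Delta_J^\rho,\qquad \|C(\mu_J)-Q_{N+1}\|_\infty\le\Delta_J^Q+\Delta_J^\rho. \tag{A.3}$$

By Lemma A.2, the event $d(\hat\nu_J,\mu_J)<(1+e)f$ has probability at least $1-|J|^{-2\lambda}$. On this event, Lemma A.1, (A.2) and (A.3) yield

$$\|\hat\rho_J-\rho_{N+1}\|_\infty<(1+e)f+5Dh,\qquad \|\hat Q_J-Q_{N+1}\|_\infty<4(1+e)f+45Dh.$$

In view of (3.3) and $h\le f$, this implies (3.5). □

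**Proof of Theorem 3.4:** The function $f$ decreases on $[m_0,\infty)$. Indeed, the derivative of $f^2$ has the sign of $\lambda(1-\ln m)-\ln(n(n+1))$, which is negative for $m\ge3$. If $m_0<3$, the hypothesis forces $m_0=2$ and $\lambda\le(2-\ln6)/\ln2<1$, so the derivative is negative for $m\ge2$ as well. Consequently $f\le1$ on $[m_0,\infty)$, and $g_\rho$ and $g_Q$ decrease there.

Every $J\in\mathcal J$ is contained in $\mathbb I$, and $\mathbb I$ satisfies (3.2). By Proposition 3.3, with probability at least $1-\sum_{J\in\mathcal J}|J|^{-2\lambda}$, the bounds (3.5) hold for all $J\in\mathcal J$. We work on this event.

By the triangle inequality, every candidate $I\subseteq\mathbb I$ passes the tests (3.4). Hence $\hat I\supseteq\mathbb I$. The pair $(\hat I,\mathbb I)$ then satisfies (3.4): trivially if $\hat I=\mathbb I$, and by Assumption 3.2 otherwise. Combining this with (3.5) for $J=\mathbb I$ gives

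$$\|\hat\rho_{\hat I}-\rho_{N+1}\|_\infty<g_\rho(|\hat I|)+2g_\rho(|\mathbb I|)\le3g_\rho(|\mathbb I|)\le3c_\rho\,\sigma f(|\mathbb I|).$$

In the same way, $\|\hat Q_{\hat I}-Q_{N+1}\|_\infty<3g_Q(|\mathbb I|)=3c_Q\sigma^2f(|\mathbb I|)$. This proves (3.6), and (3.7) follows because $c_\rho\le c_Q$. □

This completes the proof of the main theorem. We turn to the optimization problems.

**Proof of Proposition 2.2:** Optimality of $\hat x$ gives $f_0(\hat x,\hat\theta)\le f_0(x^*,\hat\theta)$. The accuracy is therefore at most $2\sup_{x\in X}|f_0(x,\hat\theta)-f_0(x,\theta)|$. Since $\|\hat\theta-\theta\|_\infty\le B\max(\sigma,\sigma^2)u$, Assumption 2.1 gives (2.1).

For $\tilde{\mathcal P}$, let $x\in X$ be nonzero, and put $q=x^\top Q_{N+1}x$ and $\hat q=x^\top\hat Qx$. Then

$$|(\hat\rho-\rho_{N+1})^\top x|\le A\sigma u\|x\|_1,\qquad |\hat q-q|\le B\sigma^2u\|x\|_1^2.$$

We get (2.2) from $|\sqrt{\hat q}-\sqrt q|\le\sqrt{|\hat q-q|}$ and $u\le\sqrt u$. We get (2.3) from $|\sqrt{\hat q}-\sqrt q|\le|\hat q-q|/\sqrt q$ and $q\ge\beta\|x\|_1^2$. □

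**Proof of Theorems 4.1 and 4.2:** With constant parameters, $\{1,\dots,N\}$ satisfies (3.2) with $D=0$. Apply Proposition 3.3 with $I=J=\{1,\dots,N\}$, and then Proposition 2.2. With slowly varying parameters, apply Proposition 2.2 on the event (3.6). □

**Remark A.3** Assumption 3.2 cannot simply be dropped. Take $n=2$, $\sigma=1$, $\lambda=3$, a fixed $D$ and a large $m_0$, and put $\ell=m_0^2$ and $N=2\ell$. Let the candidates be all intervals of length at least $m_0$ ending at $N$. Test each one only against its first $m_0$ dates, which is choice (a) in [Gui08, Section 3.3.2].

Consider the deterministic process with $r_t=(f(m_0),0)^\top$ for $t\le\ell$ and $r_t=0$ for $t>\ell$. All $V_J^\rho$ and $V_J^Q$ vanish, so $\mathbb I=\{\ell+1,\dots,N\}$. No truncation occurs, and all entries of all estimators lie in $[0,f(m_0)]$. Every threshold in (3.4) exceeds $f(m_0)$, so $\hat I=\{1,\dots,N\}$ and the error on the mean is $f(m_0)/2$.

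Since $f(\ell)/f(m_0)\to0$, the event in (3.7) has probability one for large $m_0$, whereas the right-hand side of (3.7) is at most $6\ell/m_0^3=6/m_0$. The example also contradicts part (a) of [Gui08, Theorem 3.6], whose right-hand side is at most $2/m_0$ here.

## References

[ABFL18] M. Avella-Medina, H. S. Battey, J. Fan, and Q. Li. Robust estimation of high-dimensional covariance and precision matrices. *Biometrika*, 105(2):271–284, 2018.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[CXZ24] R. Chen, H. Xu, and H. Zähle. Distributional stability of sparse inverse covariance matrix estimators. arXiv:2407.05110, 2024.

[DGVW10] L. Dümbgen, S. van de Geer, M. Veraar, and J. A. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2):138–160, 2010.

[Gui08] V. Guigues. Mean and covariance matrix adaptive estimation for a weakly stationary process. Application in stochastic optimization. *Statistics & Decisions*, 26:109–143, 2008.

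[HHW24] E. Han, C. Huang, and K. Wang. Model assessment and selection under temporal distribution shift. arXiv:2402.08672, 2024.

[KMRSZ19] Y. Ke, S. Minsker, Z. Ren, Q. Sun, and W.-X. Zhou. User-friendly covariance estimation for heavy-tailed distributions. *Statistical Science*, 34(3):454–471, 2019.

[Lep90] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3):454–466, 1990.

[MS04] D. Mercurio and V. Spokoiny. Statistical inference for time-inhomogeneous volatility models. *Annals of Statistics*, 32(2):577–602, 2004.

[MU23] A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252, 2023.
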